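# Comparing Effective Numbers of Linear Regions in Wide Random ReLU-Type Networks: Exact Growth Rate and the Order of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, on the exponential scale, how many linear regions of a random fully connected ReLU or leaky ReLU network carry the mass of Gaussian input data. The depth is arbitrary but fixed, and the input dimension and all widths grow in proportion to $n$. The weights are independent, centered, continuous and subgaussian with fan-in scaling, and the biases are asymptotically Gaussian or zero. With high probability the number of such regions is $e^{nH+o(n)}$, where $H$ is the maximum of an explicit concave function of two variables per layer. The same exponent gives the sample size at which Monte-Carlo counting of regions ceases to be saturated.

From the formula we prove that, for this count, layers closer to the input matter more. Any given widths are best arranged in non-increasing order, and an earlier layer gains more from extra neurons than any later layer that is at least as wide. For a fixed number of neurons in layers of equal width, every increase in depth lowers $H$. These comparisons concern the regions that carry the data, not the total number of regions.

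## 1 Introduction

A network with ReLU or leaky ReLU activations, called a network of *ReLU-type* in [Wan26], computes a piecewise linear function. The number of pieces is a standard measure of its complexity. This number has been studied in the worst case ([MPCB14], [STR18]) and on average ([HR19], [GEU24], [ÖH26]).

Wang [Wan26] proved that two hidden layers of width $pq$ have more regions in expectation than $2q$ layers of width $p$, for symmetric continuous parameters, $q\ge2$ and input dimension at least $pq$. To compare arbitrary architectures, that paper samples Gaussian inputs and counts the distinct linear patterns they produce. As it points out, this measures an *effective* number of regions, in which a region matters according to its probability mass. Its experiments suggest that layers near the input have the most influence on this number. It remained open what the effective number is, and whether the suggested principle is true.

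We answer both questions in the high-dimensional limit.

**Theorem 1.1.** *Consider a fully connected ReLU-type network with a fixed number $L$ of hidden layers. Let its input dimension $n_0$ and widths $n_1,\dots,n_L$ satisfy $n_l/n\to\nu_l>0$. In each layer, let the weights be independent copies of a fixed centered subgaussian variable with a density, divided by the square root of the fan-in. Let the biases be independent centered Gaussians of fixed, possibly zero, variance. For fixed $\sigma>0$ and $\varepsilon\in(0,1)$, let $N_\varepsilon$ be the least number of linear regions whose union has $N(0,\sigma^2I)$-measure at least $\varepsilon$. Then*
$$\tfrac1n\log N_\varepsilon\to H(\nu_0,\dots,\nu_L)\quad\text{in probability},$$
*where $H$ is the explicit concave function in (2). Moreover:*

1. *Among all orderings of given hidden widths, only the non-increasing one maximizes $H$.*
2. *For $1\le i<j\le L$, we have $\partial H/\partial\nu_i>\partial H/\partial\nu_j$ whenever $\nu_i\le\nu_j$ or $j=L$.*
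3. *Among networks with equal hidden widths and the same number of neurons, $H$ is strictly decreasing in the depth.*

Section 3 proves this under weaker hypotheses, which allow anisotropic Gaussian data and the default initialization of PyTorch. The condition in Part 2 cannot be dropped, because a narrow later layer can be the most valuable one (Example 3.5).

The contributions of this paper are the following.

- An exact growth rate for the effective number of regions of a typical network, for every depth and all proportions of widths (Theorem 3.3). Comparing two architectures on this scale reduces to two small concave maximization problems.
- A rearrangement inequality and further comparison rules, valid for every negative slope in $[0,1)$ and all admissible variances (Theorem 3.4).
- The sharp saturation threshold of the Monte-Carlo method on the exponential scale (Corollary 3.6).

### 1.1 Comparison with related works

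For Gaussian networks with fixed input dimension, [ÖH26] computes the leading expected number of kinks on a segment, and the expected kink area in a domain. There the layers contribute additively, and a neuron's contribution depends on its layer only through the ratio of bias variance to signal variance. In our regime the layers interact, and the inequalities are strict even when all biases vanish. The effect of narrow early layers on worst-case upper bounds is discussed in [STR18], and [WQS+26] gives further experiments on layer position. The information carried by the region label, and the saturation of its empirical estimates, are studied in [MWR+26].

The mass of a region is the likelihood of its activation pattern, which links our problem to Bayesian inference. For one hidden layer, isotropic inputs and zero biases, $H$ is the classical entropy of the perceptron [OH91], made rigorous in [BKM+19]. Replica formulas for multilayer models were proposed in [MKMZ17] and [Ree17], and proved for two layers in [GML+18]. Chen and Xia [CX21] proved one for any depth, with Gaussian weights, bounded inputs, bounded smooth activations, and a noisy observation of the last layer only.

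Our fixed-point equations (4) have the form that the replica method predicts. From [CX21] we take the plan of solving one Hamilton–Jacobi equation per layer, following [Mou21]. Their theorem does not apply here, since we observe exact signs in every layer and allow non-Gaussian weights. We give a separate pathwise proof. It uses log-concavity to concentrate overlaps, as in [BPS22], and identities for Gaussian channels found in [VW12] and [Eld13]. The main new ingredients are the concave formula (2) and the comparison inequalities derived from it.

### 1.2 Limitations

Our results are asymptotic at fixed depth, and concern random networks and Gaussian inputs. They give $e^{nH-o(n)}$ as a high-probability lower bound for the total number of regions. They do not determine that total, which includes regions of negligible mass. They also do not rank Monte-Carlo counts at sample sizes above the thresholds of both networks being compared.

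## 2 Preliminaries and notations

### 2.1 The basics

The input is layer $0$, the hidden layers are $1,\dots,L$, and the output is a scalar affine function of layer $L$. The activation is $\phi(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. We put
$$a_+=\frac2{1+\alpha^2},\qquad a_-=\frac{2\alpha^2}{1+\alpha^2},$$
so that $a_++a_-=2$. We write $\Phi$ for the standard normal distribution function, and $\xi,\xi_0,\xi_1,\dots$ for independent standard normal variables. Logarithms are natural, $0\log0=0$, and $C$ denotes constants that may change from line to line.

### 2.2 Cells, linear regions and linear patterns

A neuron is *active* at an input if its preactivation is positive. The inputs with a given activation pattern form a convex set, which we call a *cell*. A *linear region* is the closure of a maximal connected open set on which the network is affine. That affine function is its *linear pattern*.

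The next lemma is a version of [Wan26, Theorem 3.3] that permits zero biases, and its proof follows the same idea.

**Lemma 2.1.** *Suppose the weights have a joint density. Almost surely, every full-dimensional cell with an active neuron in each hidden layer is, up to a null set, a linear region. Its linear pattern is non-constant and belongs to no other region.*

*Proof.* For a fixed activation pattern, the first coordinate of the gradient is a polynomial in the weights, with one monomial for each path. The coefficient is $\alpha^d$, where $d$ is the number of inactive neurons on the path. So it equals $1$ exactly for the fully active paths. If each layer has an active neuron, these paths exist and cover exactly the active neurons. The polynomial is then nonzero and differs from that of every other activation pattern. A nonzero polynomial vanishes with probability zero. □

### 2.3 The information in one sign

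For $0<u\le1$, let $h(u)$ be the conditional entropy of the sign of $\sqrt{1-u}\,\xi_0+\sqrt u\,\xi_1$ given $\xi_0$. Thus
$$h(u)=\mathbb E\,\mathrm{Ent}\Big(\Phi\big(\sqrt{(1-u)/u}\;\xi\big)\Big),\qquad \mathrm{Ent}(x)=-x\log x-(1-x)\log(1-x).$$
Set $h(0)=0$ and $P(u)=2uh'(u)$.

**Lemma 2.2.** *The function $h$ is continuous, increasing and concave on $[0,1]$, and smooth on $(0,1]$. The function $P$ increases strictly from $0$ to $2/\pi$, and $P(u)\le C\sqrt u$. The function $u(1-P(u))$ is non-decreasing.*

The proof is in Section A.1. For $0\le p\le2/\pi$, define
$$\Lambda(p)=\inf_{0<u\le1}\,[\,2h(u)-p\log u\,].$$
For $p>0$ the infimum is attained where $P(u)=p$. Hence $\Lambda$ is concave and $\Lambda'(p)=-\log P^{-1}(p)$.

## 3 Theoretical results

**Notation-Condition 3.1.** *Fix $L$ and $\alpha$, and let $n\to\infty$ with $n_l/n\to\nu_l\in(0,\infty)$ for $0\le l\le L$. All parameters and inputs are independent, and the following hold.*

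- *The weights into hidden layer $l$ are $\sqrt{w_l/n_{l-1}}$ times copies of a fixed centered subgaussian variable with variance $1$ and a density, where $w_l>0$. The output weights have densities.*
- *The biases of hidden layer $l$ are identically distributed, have bounded fourth moments, and converge in law to $N(0,\beta_l)$, where $\beta_l\ge0$.*
- *The input $X$ has law $\mu=N(0,\Sigma)$, where $\Sigma$ is positive definite with bounded norm. The eigenvalue distribution of $\Sigma$ converges to a law with mean $Q_0>0$. Let $\omega$ be that law rescaled to have mean $1$.*

*Put $Q_1=w_1Q_0+\beta_1$ and $Q_l=\frac12(1+\alpha^2)w_lQ_{l-1}+\beta_l$ for $l\ge2$. Put $\chi_l=1-\beta_l/Q_l\in(0,1]$.*

The number $\chi_l$ is the share of the preactivation variance of layer $l$ that comes from its weights. It does not depend on the widths. When we compare architectures, $\alpha$, $\omega$ and each $\chi_l$ stay fixed. For He initialization with zero biases, and for the PyTorch default, all $\chi_l$ equal $1$.

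**Notation-Condition 3.2.** *For a width $c>0$, a pair $k=(k_+,k_-)\in[0,c/\pi]^2$ and $K\ge0$, put $|k|=k_++k_-$ and*
$$U_c(k)=\frac c2\sum_\pm\Lambda\Big(\frac{2k_\pm}c\Big),$$
$$V_c(k,K)=\inf_{T>0}\Big[\sum_\pm\Big(\frac c2-k_\pm\Big)\log(1+a_\pm T)+K\log\frac K{cT}-K\Big],$$
$$V^0_c(K)=\inf_{T>0}\Big[c\int\log(1+T\tau)\,\omega(d\tau)+K\log\frac K{cT}-K\Big].$$
*The value $-\infty$ is allowed. For $\mathbf k=(k_1,\dots,k_L)$ with $k_l\in[0,\nu_l/\pi]^2$, put $K_l=\sum_{j\ge l}|k_j|$ and $K_{L+1}=0$. Define*
$$\mathcal F(\nu,\mathbf k)=V^0_{\nu_0}(K_1)+\sum_{l=1}^L\big[K_l\log\chi_l+U_{\nu_l}(k_l)+V_{\nu_l}(k_l,K_{l+1})\big].\tag{1}$$

Informally, the signs of the active and inactive neurons of layer $l$ act like $nk_{l,+}$ and $nk_{l,-}$ exact linear measurements of the input. The term $V_{\nu_l}$ is the cost of passing the $nK_{l+1}$ measurements made by later layers through layer $l$.

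### 3.1 The effective number of linear regions

Let $R_X$ be the linear region containing $X$. Let $N_\varepsilon$ be the least number of linear regions of total $\mu$-mass at least $\varepsilon$.

**Theorem 3.3.** *Assume Notation-Conditions 3.1 and 3.2, and define*
$$H(\nu)=\tfrac12\max_{\mathbf k}\mathcal F(\nu,\mathbf k).\tag{2}$$

1. *The function $\mathcal F$ is concave and the maximum is attained. The function $H$ is positive, concave, differentiable and homogeneous of degree one.*
2. *We have $-\frac1n\log\mu(R_X)\to H(\nu)$ in probability, jointly over the network and $X$.*
3. *For each $\varepsilon\in(0,1)$, we have $\frac1n\log N_\varepsilon\to H(\nu)$ in probability.*

The proof is in Sections A.2 and A.3. We reveal the neurons of a layer one at a time, together with a noisy copy of the preceding layer. Since cells are convex, the conditional law of the input stays log-concave. This gives a differential equation for the logarithm of the mass, which we solve layer by layer. The resulting equations turn out to describe a critical point of $\mathcal F$.

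### 3.2 Comparison of network structures

**Theorem 3.4.** *Assume Notation-Conditions 3.1 and 3.2.*

1. *If $1\le l<L$ and $\nu_l<\nu_{l+1}$, then exchanging these two widths strictly increases $H$. Hence the non-increasing order of given hidden widths is the unique best one, and the non-decreasing order is the unique worst.*
2. *Let $1\le i<j\le L$. If $\nu_i\le\nu_j$ or $j=L$, then $\partial H/\partial\nu_i>\partial H/\partial\nu_j$.*
3. *Let $L\ge2$. Deleting the last hidden layer and distributing its neurons among the other hidden layers, in any proportions, strictly increases $H$.*
4. *There is an absolute constant $C$ such that $H\le C\max_{1\le l\le L}\nu_l$, for every depth and every $\nu_0$.*

The proof is in Section A.4. Repeated use of Part 3 gives Part 3 of Theorem 1.1. For the effective count, this extends the comparison of $pq\times2$ with $p\times2q$ to every pair of depths and every proportional input dimension.

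An earlier layer is not always more valuable.

**Example 3.5.** Take isotropic inputs and $\nu=(1,1,\delta,1)$. As $\delta\to0$, the derivative $\partial H/\partial\nu_2$ tends to infinity, while $\partial H/\partial\nu_1$ stays bounded. This is verified at the end of Section A.4.

### 3.3 The Monte-Carlo method

Let $D_M$ be the number of distinct non-constant linear patterns at $M$ independent inputs drawn from $\mu$.

**Corollary 3.6.** *Assume Notation-Conditions 3.1 and 3.2, and let $\frac1n\log M\to r$. Then $D_M/M\to1$ in probability if $r<H$, and $D_M/M\to0$ in probability if $r>H$.*

Suppose two architectures have exponents $H<H'$. For $r<H$ both counts saturate. For $H<r<H'$, the second count exceeds the first by a factor tending to infinity. So the first sample sizes that separate the two architectures rank them as Theorem 3.4 does.

## 4 Relation to existing experiments

Table 3 of [Wan26] reports decreasing Monte-Carlo counts for input dimension $100$ and hidden widths
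$$(120,100,80),\ (110,100,90),\ (100,100,100),\ (90,100,110),\ (80,100,120).$$
Each step moves neurons from the first layer to the last, so Theorem 3.4, Part 2 orders the exponents in the same way. Table 1 there compares networks that differ by one layer and have equally many neurons. Its trend matches Part 3.

This agreement is qualitative. In the first experiment the inputs are so small that the uniform biases are not negligible. In the second, the depth is comparable to the width. We report no new experiments.

## A Appendix

### A.1 Scalar functions

*Proof of Lemma 2.2.* The function $h$ is the heat semigroup applied to $\mathrm{Ent}\circ\Phi$ at time $(1-u)/u$. This gives continuity and smoothness. Let $B$ be a Brownian motion, let $s$ be the sign of $B_1$, and put $t=1-u$. Itô's formula, applied to $\mathrm{Ent}$ of the martingale $\Phi(B_t/\sqrt{1-t})$, gives
$$P(u)=\mathbb E\,I\big(\sqrt{(1-u)/u}\;\xi\big),\qquad I=\frac{(\Phi')^2}{\Phi(1-\Phi)}.$$
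Write $b=\Phi'/(1-\Phi)$. Then $1-b'(x)=\mathrm{Var}(\xi\mid\xi>x)>0$. Therefore $(\log I)'(x)=b(x)-b(-x)-2x<0$ for $x>0$. The function $I$ is also even and integrable, with $I(0)=2/\pi$. The claims about $P$ follow, and $h'>0$.

Let $\eta_t$ be the conditional expectation of $(B_1-B_t)/(1-t)$ given $s$ and the path up to time $t$. Direct calculation gives $\mathbb E\eta_t^2=P(u)/u=2h'(u)$. The Brownian bridge identity shows that $\eta_t$ is a martingale in this enlarged filtration. So $\mathbb E\eta_t^2$ is non-decreasing in $t$, and $h$ is concave. Finally, $u(1-P(u))$ is the expected conditional variance of $B_1$ in the same filtration, so it is non-increasing in $t$. □

For $0<u\le1$ and $T\ge0$, put
$$r_\pm=\frac1{1+a_\pm T},\qquad p_\pm=P(ur_\pm),\qquad\bar p=\frac{p_++p_-}2,$$
$$\psi(u,T)=\frac12\sum_\pm\Big[h(ur_\pm)-\frac12\log r_\pm\Big],\qquad\rho(u,T)=\frac12\sum_\pm(1-p_\pm)(1-r_\pm).$$
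Differentiation gives the first two identities below, and the third is immediate:
$$2T\,\partial_T\psi=\rho,\qquad2u\,\partial_u\psi=\bar p,\qquad\frac\rho T=\frac12\sum_\pm a_\pm r_\pm(1-p_\pm)<1.\tag{3}$$
By Lemma 2.2, $\rho$ is strictly increasing in $T$ and non-increasing in $u$, while $\rho/T$ is non-increasing in $T$. Consequently $g=\psi-\rho/2$ is non-decreasing in $T$, since $2\partial_Tg=-T\partial_T(\rho/T)$. In particular $g\ge h(u)>0$.

For $\gamma\ge0$, put $J_\gamma(u)=\psi(u,\gamma u)$ and $J_\gamma(0)=0$. By Lemma 2.2 and (3), $J_\gamma$ is continuous and concave on $[0,1]$, and smooth on $(0,1]$. It satisfies
$$0<J_\gamma'(u)\le C_\gamma u^{-1/2},\qquad 2uJ_\gamma'(u)=\rho+\bar p\le1,\qquad 2\gamma\,\partial_\gamma J_\gamma(u)=\rho.$$

Below, a subscript $l\ge1$ means evaluation at $(u_l,T_l)$. For the input layer we set
$$\psi_0=\frac12\int\log(1+T_0\tau)\,\omega(d\tau),\qquad\rho_0=\int\frac{T_0\tau}{1+T_0\tau}\,\omega(d\tau),\qquad g_0=\psi_0-\frac{\rho_0}2\ge0.$$

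### A.2 The mass of a typical region

**Proposition A.1.** *Assume Notation-Condition 3.1. There exist $1=u_0>u_1>\dots>u_L>0$ and $T_0,\dots,T_{L-1}>0$ such that, with $T_L=0$,*
$$u_{l+1}=\chi_{l+1}u_l\,\frac{\rho_l}{T_l},\qquad\nu_l\rho_l=\nu_{l+1}(\rho_{l+1}+\bar p_{l+1})\qquad(0\le l<L),\tag{4}$$
*and $-\frac1n\log\mu(R_X)\to\sum_{l=0}^L\nu_lg_l$ in probability.*

*Proof.* Since $\phi$ is positively homogeneous, rescaling the input and the layers preserves the masses of cells. We may therefore assume that $Q_0=1$ and
$$y_0=X,\qquad z_l=\sqrt{\chi_l/n_{l-1}}\;G_ly_{l-1}+b_l,\qquad y_l=\sqrt{a_+}\,\phi(z_l).$$
Here $G_l$ has entries of variance $1$, and the entries of $b_l$ converge in law to $N(0,1-\chi_l)$.

Given $y_{l-1}$, the coordinates of $z_l$ are i.i.d., with fourth moments at most $C(1+\|y_{l-1}\|^4/n^2)$. Induction and Lindeberg's theorem show that they are asymptotically standard normal, and that
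$$\mathbb E\sum_iy_{l,i}^4=O(n),\qquad\frac{\|y_l\|^2}{n_l}\to1\ \text{in }L^1,\qquad\frac{\|y_l\|_\infty}{\sqrt n}\to0\ \text{in probability}.\tag{5}$$
In particular, each hidden layer has an active neuron with probability tending to one. By Lemma 2.1, we may replace $R_X$ by the cell of $X$.

For an observation $O$, let $\imath(O)$ be the logarithm of the density, relative to $\mu$, of the conditional law of $X$ given $O$ and the parameters. The density is evaluated at the true $X$. Let $s_l$ be the activation pattern of layer $l$. Then $\imath(s_1,\dots,s_L)$ is minus the logarithm of the mass of the cell of $X$.

We prove by induction on $l$ that, for each $\gamma\ge0$ and independent standard Gaussian noise $\zeta$,
$$\tfrac1n\,\imath\big(s_1,\dots,s_l,\sqrt\gamma\,y_l+\zeta\big)\to F_l(\gamma)\quad\text{in probability},\tag{6}$$
where $F_l$ is deterministic, nonnegative and unbounded.

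For $l=0$, the quantity $\imath$ is $\frac12\log\det(I+\gamma\Sigma)$ plus half the difference of two chi-squared variables with $n_0$ degrees of freedom. So (6) holds with $F_0(\gamma)=\frac{\nu_0}2\int\log(1+\gamma\tau)\,\omega(d\tau)$.

Now fix $l\ge1$ and $\gamma\ge0$. Write $y=y_{l-1}$, $m=n_{l-1}$ and $F=F_{l-1}$. For $0\le i\le n_l$ and $\lambda\ge0$, observe

- the patterns $s_1,\dots,s_{l-1}$;
- the path $Y_{\lambda'}=\lambda'y+B_{\lambda'}$ for $\lambda'\le\lambda$, where $B$ is an independent Brownian motion in $\mathbb R^m$;
- the pairs $O_j=(s_{l,j},\sqrt\gamma\,y_{l,j}+\zeta_j)$ for $j\le i$.

Let $\imath(i,\lambda)$ be the corresponding value of $\imath$. Let $\mathcal G_{i,\lambda}$ be generated by these observations, the parameters of the earlier layers, and those of the first $i$ neurons of layer $l$. Since $Y_\lambda$ is sufficient for the path, $\imath(0,\lambda)/n\to F(\lambda)$. Our goal is the limit of $\imath(n_l,0)/n$.

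In what follows, $\approx$ denotes equality up to an error tending to zero in $L^1$, uniformly in $i$ and in bounded $\lambda$.

*Step 1: The conditional law is concentrated.* Given $\mathcal G_{i,\lambda}$, the law of $X$ has a log-concave density relative to $\mu$. Indeed, the signs restrict $X$ to a convex set. On that set $y$ and the observed preactivations are affine in $X$, so the noisy observations contribute Gaussian factors.

By the Brascamp–Lieb inequality [BL76], a law with log-concave density relative to $N(0,\Sigma)$ has covariance at most $\Sigma$. Let $\bar y$ and $\Gamma$ be the conditional mean and covariance of $y$. Then
$$\|\Gamma\|\le\kappa:=\|\Sigma\|\prod_{j<l}\frac{2\|G_j\|^2}{n_{j-1}}.$$
We have $\mathbb P(\|G_j\|>C(\sqrt n+x))\le2e^{-x^2}$ by [Ver18, Theorem 4.4.5]. So $\kappa$ has bounded moments, and $\mathbb E(\kappa^2-C)_+\to0$ for a suitable $C$.

Let $y'$ be a conditionally independent copy of $y$. The inner products $\langle y,y'\rangle$ and $\langle y,\bar y\rangle$ both have conditional mean $\|\bar y\|^2$. Their conditional variances are at most
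$$\operatorname{tr}\Gamma^2+2\bar y^\top\Gamma\bar y\le2\kappa\,\mathbb E[\|y\|^2\mid\mathcal G_{i,\lambda}],$$
which has expectation $O(n)$. Put $v=(1-\|\bar y\|^2/m)_+\in[0,1]$. By (5),
$$\|\bar y\|^2/m\approx\langle y,y'\rangle/m\approx1-v,\qquad\|y-\bar y\|^2/m\approx v.\tag{7}$$

*Step 2: Increasing $\lambda$.* The path multiplies the conditional density by $\exp(\langle y,Y_\lambda\rangle-\lambda\|y\|^2/2)$, up to normalization. Itô's formula gives
$$d\imath=\tfrac12\|y-\bar y\|^2d\lambda+\langle y-\bar y,dB\rangle,\qquad d\|\bar y\|^2=\operatorname{tr}\Gamma^2\,d\lambda+2\langle\Gamma\bar y,d\tilde B\rangle.\tag{8}$$
Here $d\tilde B=dY-\bar y\,d\lambda$ is the innovation Brownian motion. Both stochastic integrals have second moment $O(n)$ on bounded intervals. Also $0\le\operatorname{tr}\Gamma^2\le m\kappa^2$.

*Step 3: Revealing one neuron.* Let $\mathsf p$ be the conditional density of $O_{i+1}$ given $\mathcal G_{i,\lambda}$ and the parameters of neuron $i+1$. The reference measure is counting measure in the sign $s$ times Lebesgue measure in the noisy value $o$. By Bayes' rule,
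$$\imath(i+1,\lambda)-\imath(i,\lambda)=\log\Phi'(\zeta_{i+1})-\log\mathsf p(O_{i+1}).\tag{9}$$
We have $\mathsf p\le1$. For the probability density $\mathsf p_0(s,o)=e^{-|o|}/4$, the ratio $\mathsf p_0(O_{i+1})/\mathsf p(O_{i+1})$ has conditional mean at most $1$. So its logarithm has an exponential upper tail, and
$$\mathbb E[\log^2\mathsf p(O_{i+1})\mid\mathcal G_{i,\lambda}]\le C\big(1+\mathbb E[\|y\|^2\mid\mathcal G_{i,\lambda}]/m\big).\tag{10}$$

We claim that the conditional mean of (9) given $\mathcal G_{i,\lambda}$ is $\approx J_\gamma(\chi_lv)$. By (10) it suffices to prove convergence in probability along arbitrary sequences of $(i,\lambda)$. By (5), (7) and passage to subsequences, we may consider a deterministic sequence of laws of $y$ with the following properties. The mean of $\|y\|^2/m$ is bounded, $v$ converges, and in probability
$$\|y\|^2/m\to1,\qquad\|y\|_\infty/\sqrt m\to0,\qquad\langle y,y'\rangle/m\to1-v.$$

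Put $u=\chi_lv$, and feed finitely many independent copies of $y$ to the new neuron. By the multivariate Lindeberg theorem, their preactivations converge jointly in law to $(\sqrt{1-u}\,\xi_0+\sqrt u\,\xi_j)_j$. These joint laws determine the moments of a random measure, namely the law of the preactivation given the neuron's parameters. That measure therefore converges in distribution to $N(\sqrt{1-u}\,\xi_0,u)$.

The limit almost surely has no atom at $0$. So, after a Skorokhod coupling, $\mathsf p$ converges pointwise. The part of its expected entropy from $|o|\le A$ converges by bounded convergence. The rest is $O(1/A)$, by (10) and the Cauchy–Schwarz and Chebyshev inequalities. Hence the mean of (9) converges to its value in the limiting Gaussian model.

In that model, let $z$ be the preactivation. On the event $s=\pm$, the expression (9) equals the corresponding expression for the observation $(s,\sqrt{\gamma a_\pm}\,z+\zeta)$. This observation is symmetric under a change of all signs, so each value of $s$ contributes half of its mutual information with $z$ given $\xi_0$. Revealing the Gaussian part first and the sign second shows that this information is
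$$\tfrac12\log(1+\gamma a_\pm u)+h\big(u/(1+\gamma a_\pm u)\big).$$
The average over $\pm$ is $J_\gamma(u)$, which proves the claim.

The first terms in (9) are i.i.d. The second terms are adapted to $(\mathcal G_{i,\lambda})_i$ and bounded in $L^2$. So sums of the increments (9) differ from the sums of their conditional means by $O(\sqrt n)$ in $L^2$.

*Step 4: The limiting equation.* For $t\in[0,1]$, put
$$f_n(t,\lambda)=\frac{\imath(\lfloor tn_l\rfloor,\lambda)}n,\qquad q_n(t,\lambda)=\frac{\nu_{l-1}}2\,v(\lfloor tn_l\rfloor,\lambda).$$
On $[0,\nu_{l-1}/2]$, define $\mathsf J(q)=\nu_lJ_\gamma(2\chi_lq/\nu_{l-1})$. By Steps 1–3, the following hold for $t\le t'$ and $\lambda\le\lambda'$, up to errors tending to zero in $L^1$ locally uniformly:
$$\begin{aligned}
&f_n(t,\lambda')-f_n(t,\lambda)=\int_\lambda^{\lambda'}q_n(t,x)\,dx,\\
&0\le q_n(t,\lambda)-q_n(t,\lambda')\le C(\lambda'-\lambda),\\
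&f_n(t',\lambda)-f_n(t,\lambda)=\int_t^{t'}\mathsf J(q_n(x,\lambda))\,dx.
\end{aligned}\tag{11}$$
For fixed $\delta>0$, the first two lines place $q_n$ within $C\delta$ of the difference quotient of $f_n$ in $\lambda$ with step $\delta$. The third line then gives $|q_n(t,\lambda)-q_n(t',\lambda)|\le C\delta$ for $|t-t'|\le\delta^2$, again up to vanishing errors. Thus the integrals in (11) are approximated by Riemann sums, uniformly for large $n$.

The values of $(f_n,q_n)$ at rational points are tight. Any subsequential limit in law extends to a continuous pair $(f,q)$ that satisfies (11) exactly. So almost surely $f$ is $C^1$ and concave in $\lambda$, the derivative $\partial_\lambda f$ is bounded and Lipschitz in $\lambda$, and
$$\partial_tf=\mathsf J(\partial_\lambda f),\qquad f(0,\cdot)=F.$$
In particular $F$ is concave and $C^1$. Since it is unbounded, $F'>0$ everywhere.

*Step 5: Solving the equation.* Fix $\lambda_0\ge0$, and put $q_0=F'(\lambda_0)$ and
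$$\Delta(t,\lambda)=F(\lambda_0)+q_0(\lambda-\lambda_0)+t\,\mathsf J(q_0)-f(t,\lambda).$$
Concavity of $F$ gives $\Delta(0,\cdot)\ge0$. The function $\mathsf J$ is concave, bounded, and smooth near $q_0$. Hence
$$0\le\partial_t\Delta-\mathsf J'(q_0)\,\partial_\lambda\Delta\le C(\partial_\lambda\Delta)^2.\tag{12}$$
Since $\mathsf J'(q_0)>0$, integrating the first inequality along lines gives $\Delta\ge0$ everywhere.

Next, there is a $\lambda_0>0$ with $\lambda_0=\mathsf J'(F'(\lambda_0))$. Otherwise continuity would give $\lambda<\mathsf J'(F'(\lambda))\le CF'(\lambda)^{-1/2}$ for all $\lambda$. Then $F'(\lambda)\le C\lambda^{-2}$, and $F$ would be bounded.

For this $\lambda_0$, consider the line $\lambda=(1-t)\lambda_0$, which starts at a zero of $\Delta$. The function $\Delta$ is nonnegative, with bounded Lipschitz derivative in $\lambda$. So $(\partial_\lambda\Delta)^2\le C\Delta$ on any part of the line that stays away from $\lambda=0$. By (12), Grönwall's inequality and continuity, $\Delta$ vanishes on the whole line.

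Therefore $f(1,0)$ is deterministic, and (6) holds with
$$F_l(\gamma)=\min_{\lambda\ge0}\big[F(\lambda)-\lambda F'(\lambda)+\mathsf J(F'(\lambda))\big].\tag{13}$$
The minimum is attained at $\lambda_0$, and it is at least $F(0)\ge0$. With $u=2\chi_lF'(\lambda_0)/\nu_{l-1}$, we have
$$\lambda_0F'(\lambda_0)=\nu_l\,uJ_\gamma'(u)\le\nu_l/2.\tag{14}$$
Thus $F_l(\gamma)\ge F(\lambda_0)-\nu_l/2+\frac{\nu_l}4\log(1+\gamma u)$. As $\gamma\to\infty$, either $\lambda_0$ is unbounded or $u$ stays away from zero. In both cases $F_l$ is unbounded. This completes the induction.

*Step 6: Unrolling the recursion.* Put $\gamma_L=0$. Given $\gamma_l$, let $\gamma_{l-1}$ and $u_l$ be the numbers $\lambda_0$ and $u$ from Step 5. Put $u_0=1$ and $T_l=\gamma_lu_l$.

For $1\le l<L$, the function $F_l$ is differentiable, by Step 4 applied to layer $l+1$. Freezing $\lambda=\gamma_{l-1}$ in (13) gives an upper bound for $F_l$ that touches it at $\gamma_l>0$. Hence
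$$\gamma_lF_l'(\gamma_l)=\nu_l\rho_l/2.$$
This also holds for $l=0$, by direct calculation. The definition of $u_{l+1}$ now gives the first equation in (4), and (14) gives the second. Since $\rho_l/T_l<1$, the $u_l$ decrease strictly. Summing the relations (13) gives $F_L(0)=\sum_l\nu_lg_l$. □

### A.3 The concave formula

*Proof of Theorem 3.3.* **Concavity.** The functions $U$, $V$ and $V^0$ are homogeneous of degree one in all their arguments, including $c$. It therefore suffices to prove concavity at $c=1$.

Put $m_\pm=\frac12-k_\pm$. We use the identity
$$m\log(1+aT)=\max_{0\le x\le m}\big[x\log(aT)+m\log m-x\log x-(m-x)\log(m-x)\big],$$
where $x=0$ if $a=0$. The expression is concave in $x$ and affine in $\log T$, so the minimax theorem gives
$$U_1+V_1=\max_{\substack{0\le x_\pm\le m_\pm\\x_++x_-=K}}\ \sum_\pm\Big[\tfrac12\Lambda(2k_\pm)+m_\pm\log m_\pm-(m_\pm-x_\pm)\log(m_\pm-x_\pm)+x_\pm\log\frac{a_\pm K}{x_\pm}\Big]-K.$$
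The last two terms in the bracket are jointly concave. The sum of the first two has derivative $-\log[u(1-P(u))/2]-1$ in $k_\pm$, where $P(u)=2k_\pm$. This derivative is non-increasing, by Lemma 2.2. Partial maximization preserves concavity, so $U_1+V_1$ is concave.

The derivative of $V_1^0$ is $\log\int\tau/(1+T\tau)\,\omega(d\tau)$, where the optimal $T$ increases with $K$. So $V^0_1$ is concave too, and hence so is $\mathcal F$.

**The maximizer.** Take the numbers of Proposition A.1, and put $k^*_{l,\pm}=\nu_lp_{l,\pm}/2$. This is an interior point of the domain, and (4) gives $K_{l+1}=\nu_l\rho_l$.

For $K>0$, the optimal $T$ in $V_c(k,K)$ is determined by
$$\sum_\pm(c/2-k_\pm)(1-r_\pm)=K.\tag{15}$$
So it equals $T_l$ in layer $l<L$, and likewise for $V^0$. The last $V$-term vanishes identically, which corresponds to $T_L=0$. Thus $\mathcal F$ is differentiable at $(\nu,\mathbf k^*)$. In layer $l$, the envelope theorem gives
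$$\partial_{k_\pm}(U+V)=-\log u_l,\qquad\partial_KV=\log\frac{\rho_l}{T_l}=\log\frac{u_{l+1}}{\chi_{l+1}u_l},\qquad\partial_c(U+V)=2g_l.$$
The middle identity is used for $l<L$, and the last two hold for $V^0$ with $l=0$. It follows that
$$\frac{\partial\mathcal F}{\partial k_{l,\pm}}=-\log u_l+\sum_{j<l}\log\frac{u_{j+1}}{u_j}=0.$$
By concavity, $\mathbf k^*$ is a maximizer. Euler's identity gives $H=\sum_l\nu_lg_l>0$. Together with Proposition A.1, this proves Part 2.

The function $H$ inherits concavity and homogeneity from $\mathcal F$. At $\nu$ it is touched from below by the differentiable function $\frac12\mathcal F(\cdot,\mathbf k^*)$. So it is differentiable, with
$$\partial H/\partial\nu_l=g_l.\tag{16}$$
This proves Part 1.

**Covering numbers.** Fix $\delta>0$. Let $\mathcal T$ be the family of regions with mass between $e^{-n(H+\delta)}$ and $e^{-n(H-\delta)}$. It has at most $e^{n(H+\delta)}$ members, and by Part 2 its total mass tends to $1$ in probability. With high probability, any family of mass at least $\varepsilon$ then contains at least $\frac\varepsilon2e^{n(H-\delta)}$ members of $\mathcal T$. Part 3 follows. □

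*Proof of Corollary 3.6.* Let $r<H$. Then $M\mu(R_X)\to0$ in probability. So a given sample is alone in its region with probability tending to one. By Lemma 2.1 and the observation after (5), its linear pattern is then non-constant and unique to that region, with probability tending to one. Hence $\mathbb ED_M/M\to1$.

Let $r>H$, and take $\delta<r-H$. Then $D_M$ is at most $|\mathcal T|$ plus the number of samples outside $\mathcal T$. Both have expectation $o(M)$. □

### A.4 The comparison inequalities

From the definition of $V$ and (15), we have
$$-\partial_{k_\pm}V_c=\log(1+a_\pm T),\qquad-\partial_KV_c=\log\frac{cT}K=-\log\sum_\pm\Big(\frac12-\frac{k_\pm}c\Big)a_\pm r_\pm.\tag{17}$$
For $K>0$, equation (15) has a solution exactly when $K<\sum_{a_\pm>0}(c/2-k_\pm)$. We call $(k,K)$ *feasible* when this inequality holds, and take $T=0$ when $K=0$.

The rearrangement inequality rests on the following lemma about two layers of equal width.

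**Lemma A.2.** *Let $k,k'\in(0,c/\pi]^2$ and $K\ge0$, and suppose that $(k,K+|k'|)$ is feasible for the width $c$. Let $\hat k$ and $\check k$ be the coordinatewise maximum and minimum of $k$ and $k'$. Then*
$$V_c(\hat k,K+|\check k|)+V_c(\check k,K)\ \ge\ V_c(k,K+|k'|)+V_c(k',K).$$

*Proof.* Scale to $c=1$. We exchange the coordinates that are out of order, by raising $k_\pm$ and lowering $k'_\pm$ at unit speed. This preserves feasibility of $(k,K+|k'|)$, which implies that of $(k',K)$.

Let $T$ and $T'$ be the optimizers in the two terms on the right side. Put $\rho=K+|k'|$ and $m_\pm=\frac12-k_\pm$. By (17), the right side changes at the rate
$$-\log\big[(1+a_\pm T)\rho/T\big]+\log(1+a_\pm T'),\qquad\text{where }\ \rho/T=\sum_\pm m_\pm a_\pm r_\pm.\tag{18}$$

First exchange the minus coordinates, if $k'_->k_-$. Since $r_+\le r_-$, we have $(1+a_-T)\rho/T\le\sum_\pm m_\pm a_\pm\le1$. So the rate (18) is nonnegative. We may now assume $k'_-\le k_-$.

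Next exchange the plus coordinates, if $k'_+>k_+$. Put $\epsilon=a_+-1=1-a_-\in(0,1]$ and $\theta_\pm=1-r_\pm$, so that $\rho=m_+\theta_++m_-\theta_-$. Direct calculation gives
$$(1+a_+T)\rho/T=1-a_+k_+-a_-k_-+2\epsilon m_-\theta_-.$$
Also $\log(1+a_+T')\ge a_+T'/(1+a_+T')\ge K$, by (15). Since $-\log x\ge1-x$, the rate (18) is at least
$$a_+k_++a_-k_-+K-2\epsilon m_-\theta_-.\tag{19}$$

To bound the last term, put $d=\rho+k_+-k_-$. We have the two identities
$$a_+\theta_-(1-\theta_+)=a_-\theta_+(1-\theta_-),\qquad m_+(1-\theta_+)=m_-(1+\theta_-)-d.$$
Together they give
$$m_-\theta_-=\frac{2\theta_-}{1+\theta_-}\cdot\frac d2+\frac{1-\theta_-}{1+\theta_-}\cdot\frac{a_-}{a_+}\,m_+\theta_+.$$
The right side is a convex combination. Now use $2\epsilon\le a_+$, $m_+\theta_+\le\rho$ and $\rho\le K+k'_++k_-$. We obtain
$$2\epsilon m_-\theta_-\le\max(\epsilon d,\ a_-\rho)\le K+k'_++\epsilon k_++a_-k_-.$$
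So (19) is at least $k_+-k'_+$. This lower bound integrates to zero over the complete exchange, which proves the lemma. □

*Proof of Theorem 3.4.* **Part 1.** Write $c=\nu_l<c'=\nu_{l+1}$. At the maximizer $\mathbf k^*$, put $k=k^*_l$, $k'=k^*_{l+1}$ and $K=K_{l+2}$. After exchanging the widths, test (2) with $\hat k$ in layer $l$ and $\check k$ in layer $l+1$, leaving the other layers unchanged. This choice is admissible, since $\hat k_\pm\le c'/\pi$ and $\check k_\pm\le c/\pi$.

Among the $K_j$, only $K_{l+1}$ changes, and it does not increase. Since $\chi_{l+1}\le1$, the term $K_{l+1}\log\chi_{l+1}$ does not decrease.

The $U$-terms do not decrease either. In a coordinate with $k_\pm\le k'_\pm$, their sum is unchanged. In a coordinate with $k_\pm>k'_\pm$, it changes by
$$\int_{k'_\pm}^{k_\pm}\big[\Lambda'(2x/c')-\Lambda'(2x/c)\big]\,dx\ge0.$$

It remains to compare the $V$-terms. Along the segment from $(\check k,K)$ to $(k,K+|k'|)$, no coordinate decreases and the last one increases. The segment is feasible for both widths. By (15), the optimal $T$ is strictly smaller for the width $c'$ than for $c$. So both expressions in (17) are no larger for $c'$, and the second is strictly smaller. Integrating gives
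$$V_c(\check k,K)-V_c(k,K+|k'|)>V_{c'}(\check k,K)-V_{c'}(k,K+|k'|).$$
Adding Lemma A.2 for the width $c'$, we obtain
$$V_{c'}(\hat k,K+|\check k|)+V_c(\check k,K)>V_c(k,K+|k'|)+V_{c'}(k',K).$$
Hence $H$ increases strictly. Any ordering can be sorted by such adjacent exchanges, which gives the remaining assertions.

**Part 2.** By (16), we must show $g_i>g_j$. We have $u_i>u_j$, and under either hypothesis
$$\rho_i=K_{i+1}/\nu_i>K_{j+1}/\nu_j=\rho_j.$$
Choose $T\in[0,T_i]$ with $\rho(u_i,T)=\rho_j$. Since $\rho(u_i,T_j)\le\rho_j$, we have $T\ge T_j$. By (3) and the monotonicity properties stated after it,
$$g_i\ge g(u_i,T)=\psi(u_i,T)-\rho_j/2>\psi(u_j,T_j)-\rho_j/2=g_j.$$

**Part 3.** Transfer the width of the last layer to the others along a straight line. By Part 2, $H$ increases strictly as long as $\nu_L>0$. The last layer divides each cell into at most $2^{n_L}$ cells. So by Theorem 3.3, Part 3, and Lemma 2.1,
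$$H(\nu_0,\dots,\nu_L)\le H(\nu_0,\dots,\nu_{L-1})+\nu_L\log2.$$
Let $\nu_L\to0$ along the line, and use continuity of the exponent at depth $L-1$.

**Part 4.** Put $c=\max_{l\ge1}\nu_l$. By Jensen's inequality, $V_{\nu_l}(k,K)$ is at most
$$\inf_{T>0}\Big[\nu_l\log(1+T)+K\log\frac K{\nu_lT}-K\Big]\le-\frac{K^2}{2\nu_l}.$$
The same argument gives $V^0\le0$. Lemma 2.2 gives $h(u)\le C\sqrt u$. Taking $u=l^{-4}$ in the definition of $\Lambda$, we get $U_{\nu_l}(k_l)\le Ccl^{-2}+4|k_l|\log l$. Summation by parts gives $\sum_l|k_l|\log l\le\sum_{l\ge2}K_l/(l-1)$. Therefore
$$\mathcal F\le Cc+\sum_{l\ge2}\Big[\frac{4K_l}{l-1}-\frac{K_l^2}{2c}\Big]\le Cc+\sum_{l\ge2}\frac{8c}{(l-1)^2},$$
which is at most an absolute constant times $c$. □

*Verification of Example 3.5.* By (4), we have $\rho_1\le\delta$ and $P(u_3)=\delta\rho_2\le\delta$. Hence $T_1\to0$ and $u_3\to0$. In particular $g_1\le\log2+o(1)$.

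Also $\rho_0\le2/\pi+\delta$, so $u_1=\chi_1(1-\rho_0)$ stays away from zero. By (3),
$$\rho_l/T_l\ge\frac{1-2/\pi}{1+2T_l}\qquad(l=1,2).$$
So $u_2$ stays away from zero as well, and $u_3\to0$ forces $T_2\to\infty$. Therefore $g_2\ge\frac14\log(1+T_2)-\frac12\to\infty$, and (16) gives the claim. □
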